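# On the Sequence Dependent Cumulative Cost Problem: The Limits of Linear Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Sequence Dependent Cumulative Cost Problem (SDCCP), tasks are placed within position windows so as to maximize a weighted sum of nonnegative cumulative values. Yunes modeled it with the *sum* constraint and found the convex hull of that constraint. We ask how tight a linear relaxation of the whole problem can be, allowing auxiliary variables and dependence on all data except the objective. On the negative side, there are instances with $n$ tasks, and exponentially spread values, on which a gap below $3/2-\varepsilon$ requires more than $2^{n^{\delta}}$ inequalities, where $\delta=\delta(\varepsilon)>0$. This bound is unconditional. The instances are *staged*, meaning that the windows act only as precedence constraints. On the positive side, every staged instance has a relaxation of size $n^{O(1/\varepsilon^2)}$ with gap at most $3/2+\varepsilon$. Thus $3/2$ is the exact threshold for staged instances, and a lower bound for the problem in general.

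## 1 Introduction

The SDCCP was introduced by Yunes [14] as a subproblem in the scheduling of tests for new pharmaceutical and agrochemical products [10]. He described the convex hull of a single sum constraint over nonnegative variables. He also showed that the resulting relaxation of the SDCCP is at least as tight as one based on the element constraint. Further improvement must use more of the model, for instance the windows, the success probabilities, or several constraints at once. It is natural to ask whether such additions can bring the bound close to the optimum while keeping the linear program small.

We make two contributions. The first is a limit on all such additions: in the worst case, no relaxation with at most $2^{n^\delta}$ inequalities has gap below $3/2-\varepsilon$ (Theorem 1). The hard instances are staged, and their values span an exponential range. The second is that the constant is best possible for staged instances, all of which have polynomial-size relaxations with gap at most $3/2+\varepsilon$ (Theorem 2). Both results concern the maximization form of the SDCCP, which is the one implemented in [14]. We do not determine the threshold for instances that are not staged.

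Section 2 defines the problem and its relaxations, and Sect. 3 discusses related work. The lower bound is proved in Sect. 4 and the matching relaxation is built in Sect. 5. Section 6 concludes.

## 2 The SDCCP and Its Relaxations

An *instance* consists of $n$ tasks. Task $i$ has a window $[L_i,U_i]$ and a value $w_i\ge0$, which in the application is $-\log \mathrm{prob}(i)$. A *schedule* $q$ gives the tasks distinct positions $q_i\in[L_i,U_i]\subseteq[1,n]$. We write $j\prec i$ if $q_j<q_i$, and put

$$v_i(q)=\sum_{j\prec i}w_j .$$

Some tasks may be declared *idle*: they have value 0, window $[1,n]$ and no cost. The others are *regular* and form the set $T$. For a cost vector $c\in\mathbb R_+^T$, let $\mathrm{OPT}(c)=\max_q c\cdot v(q)$.

**Definition 1.** *A* relaxation *of an instance is a set $Q\subseteq\mathbb R^T$ that contains $v(q)$ for every schedule $q$ and is given as the projection of a polyhedron. Its* size *is the number of inequalities defining that polyhedron. Its* gap *is the least $\gamma$ such that $c\cdot v\le\gamma\,\mathrm{OPT}(c)$ for all $v\in Q$ and $c\in\mathbb R_+^T$.*

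The polyhedron may depend arbitrarily on the windows and the values. The definition therefore covers both relaxations in [14], relaxations with the ordering variables of [10], and any strengthening of these by valid inequalities or lifting. Allowing costs on idle tasks could only increase the gap.

As an example, take two tasks with window $[1,2]$, values $(1,\eta)$ and costs $(1,0)$. The optimum is $\eta$. The convex hull of the sum constraint gives $0\le v_1\le p_1$, where $p_1$ is the value in position 1. Since $p_1=1$ is feasible, these inequalities have gap at least $1/\eta$.

### 2.1 Staged Instances

**Definition 2.** *An instance is* staged *if its positions are divided into consecutive intervals, called stages $1,\dots,m$, each with at least $|T|$ positions, and the window of every regular task $i$ is the union of the stages $\ell_i,\dots,u_i$.*

In a staged instance, a schedule amounts to a list of the regular tasks together with stages $s_i\in[\ell_i,u_i]$ that do not decrease along the list. The idle tasks fill the remaining positions, and we ignore them from now on. The possible lists are the linear extensions of the interval order in which $j$ must precede $i$ when $u_j<\ell_i$.

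## 3 Linear Relaxations in Sequencing

Up to an additive constant, $c\cdot v$ is a total weighted completion time. Earlier work mostly concerns its minimization. For interval orders, Ambühl, Mastrolilli, Mutsanas and Svensson [3] proved NP-hardness and Sitters [12] gave a polynomial-time approximation scheme (PTAS). The ratio $3/2$ obtained in [3] is for minimization and is unrelated to ours.

For maximization over an interval order, a factor of 2 follows by combining the half-integral vertex cover formulation [2,8] with the bound of 4 on the fractional dimension (see [3,13]). Theorem 2 improves this factor. We know of no earlier superpolynomial lower bound on the size of relaxations of the SDCCP.

Several ingredients of our proofs have earlier sources:

- Representing edges by intervals with geometrically scaled data comes from the hardness proofs in [3].
- The constant $1/3$ in Lemma 2 is the one found by Trotter and Winkler [13] for events indexed by shift pairs.
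- We use the Max-Cut lower bound of Kothari, Meka and Raghavendra [11], which builds on [6,7], through an affine reduction in the manner of [5].
- Randomly shifted geometric blocks are used as in [12].
- Part (a) of Lemma 7 is the two-player contention resolution bound of Feige and Vondrák [9].

The new points are a single instance in which every graph can be encoded by the costs alone, with no loss in the constant, and a contention rule that preserves *pairs* with the matching factor $2/3$.

## 4 The Lower Bound

### 4.1 A Universal Instance

Fix an integer $R\ge2$ and put

$$\eta=1/R,\qquad H=D=R^2,\qquad M=R+1 .$$

Let $V=\{1,\dots,N\}$ with $N\ge 2$. We define *nodes*, each with a *label* $a\in V$ and a *level* $h\in\{1,\dots,H+R-1\}$. If $h>H$, the node is the pair $(a,h)$ and is called a *leaf*. If $h\le H$, it is a tuple $(a,h,\nu_1,\dots,\nu_D)$ whose *children* $\nu_k$ are arbitrary nodes with levels in $\{h+1,\dots,h+R-1\}$.

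A node is a labeled tree whose size is bounded in terms of $R$. The number $m$ of nodes is therefore polynomial in $N$. Number the nodes $1,\dots,m$ by nondecreasing level, and identify each node with the stage of that number.

For every non-leaf node $\nu$ and every $k\in\{1,\dots,D\}$, create a regular task $e=(\nu,k)$ with

$$\ell_e=\nu,\qquad u_e=\nu_k,\qquad w_e=M^{\ell_e}/D .$$

We call $\ell_e$ the *tail* and $u_e$ the *head* of $e$. Note that $\ell_e<u_e$. Giving each stage $|T|$ positions yields a staged instance with at most $N^{C}$ tasks, where $C$ depends only on $R$. Any larger number of tasks is obtained by lengthening the last stage. The values may be rescaled to lie in $(0,1]$ without affecting any gap.

The instance depends only on $N$ and $R$. We now encode in the costs a graph $G=(V,E)$ with $E\ne\emptyset$. Throughout, $(a,b)$ denotes a uniformly random edge with its ends in random order. A *random step* $d$ is distributed as $|i-j|$, where $i,j$ are uniformly random distinct elements of $\{1,\dots,R\}$.

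For each non-isolated vertex $a$ and level $h$, define a distribution $\mu_{a,h}$ on the nodes with that label and level. For $h>H$ there is only one such node. For $h\le H$, draw the $D$ children independently, each by choosing a uniform neighbor $b$ of $a$, a random step $d$, and a node from $\mu_{b,h+d}$.

A *random task* $e=(\nu,k)$ is obtained by choosing $a$ with probability proportional to its degree, $h$ uniformly in $\{1,\dots,H\}$, $\nu$ from $\mu_{a,h}$, and $k$ uniformly. Let $\pi_e$ be the probability of $e$, and set

$$c^G_e=\pi_e\,M^{-u_e}.$$

Two facts follow from the construction.

**(F1)** The labels of the tail and head of the random task form a random edge $(a,b)$, independent of their levels $(h,h+d)$. Given these labels and levels, the head has distribution $\mu_{b,h+d}$.

**(F2)** The distributions $\mu$ of the tail and $\mu'$ of the head are within total variation distance $R/H=\eta$. Indeed, they differ only by shifting the uniform level by $d<R$. In particular, the head is a leaf with probability at most $\eta$.

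### 4.2 The Optimal Value

Define

$$\Phi(G)=\max_{g:V\to[0,1]}\ \mathbb E\big[\max\{g(a),g(b)\}-g(a)^2\big]. \tag{1}$$

For an orientation of $G$, let $\rho(a)$ be the fraction of the edges at $a$ that point to $a$. Then

$$\Phi(G)=\max_{\text{orientations}}\mathbb E[\rho(a)^2]. \tag{2}$$

To see this, given $g$, orient each edge toward its larger $g$-value. The expectation in (1) becomes $\mathbb E[2\rho(a)g(a)-g(a)^2]\le\mathbb E[\rho(a)^2]$. Conversely, given an orientation, the choice $g=\rho$ makes that expectation at least $\mathbb E[\rho(a)^2]$.

**Lemma 1.** $(1-\eta)\Phi(G)\le\mathrm{OPT}(c^G)\le\Phi(G)+5\eta$.

*Proof.* In a given schedule, call a task $e$ *early* if $s_e=\ell_e$ and *late* if $s_e=u_e$. Let $\alpha(\nu)$ be the fraction of the tasks with tail $\nu$ that are early, with $\alpha=0$ on leaves.

*The left inequality.* Take an optimal orientation in (2). Make a task early if its labels span an edge that points to the label of its tail, and late otherwise. Within each stage, put the early tasks first. A late task $e$ then has $v_e\ge\alpha(u_e)M^{u_e}$, so

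$$c^G\cdot v\ge\mathbb E[\mathbf 1(e\text{ late})\,\alpha(u_e)].$$

Given the labels $(a,b)$ and a non-leaf level for the head, $\alpha(u_e)$ has mean $\rho(b)$. Given $b$, the task is late with probability $\rho(b)$. By (F1) and (F2), the expectation is at least $(1-\eta)\,\mathbb E[\rho(b)^2]$.

*The right inequality.* Fix any schedule. If $e'\prec e$, then $\ell_{e'}\le s_{e'}\le s_e\le u_e$. The tasks with $\ell_{e'}<u_e$ have total value at most $\sum_{t<u_e}M^t\le\eta M^{u_e}$. A task with $\ell_{e'}=u_e$ can precede $e$ only if it is early and $e$ is late. Put $\beta(\nu)=\Pr[e\text{ late}\mid u_e=\nu]$, taken as 0 if undefined. Then

$$c^G\cdot v\le\eta+\mathbb E_{\mu'}[\alpha\beta].$$

Let $f=(\alpha+\beta)/2$. We have $\alpha\beta\le f^2=f\beta+(f\alpha-f^2)$. The bracket equals $(\alpha^2-\beta^2)/4\in[-\frac14,\frac14]$, so by (F2) its mean changes by at most $\eta/2$ when $\mu'$ is replaced by $\mu$. Moreover,

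$$\mathbb E_{\mu'}[f\beta]=\mathbb E[f(u_e)\mathbf 1(e\text{ late})],\qquad \mathbb E_\mu[f\alpha]=\mathbb E[f(\ell_e)\mathbf 1(e\text{ early})].$$

No task is both early and late. Hence

$$c^G\cdot v\le\tfrac32\eta+\mathbb E\max\{f(\ell_e),f(u_e)\}-\mathbb E_\mu[f^2]. \tag{3}$$

We next remove the dependence between tail and head. Let $\nu=\ell_e$. Given only its label and level, draw a fresh node $\nu'$ from the distribution of its children. Under the same conditioning, the $D$ children of $\nu$ are independent copies of $\nu'$. So for any set $S$ of nodes, the fraction of children in $S$ differs from the conditional probability of $\nu'\in S$ by at most $1/(2\sqrt D)=\eta/2$ in expectation. It follows that

$$\Pr[\ell_e,u_e\in S]\ge\Pr[\nu,\nu'\in S]-\eta/2 .$$

Taking $S=\{f\le t\}$ and integrating over $t\in[0,1]$ gives

$$\mathbb E\max\{f(\ell_e),f(u_e)\}\le\mathbb E\max\{f(\nu),f(\nu')\}+\eta/2 . \tag{4}$$

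Given the labels and levels, $\nu$ and $\nu'$ are independent, with distributions $\mu_{a,h}$ and $\mu_{b,h+d}$.

Finally, we remove the levels. Choose $z$ uniformly in $\{0,\dots,H-1\}$. Independently for each non-isolated vertex $a$, choose $i_a$ uniformly in $\{1,\dots,R\}$, draw a node from $\mu_{a,z+i_a}$, and let $g(a)$ be its $f$-value.

Consider the ends of an edge. We have $i_a=i_b$ with probability $\eta$, and a shift by less than $R$ changes the uniform level by at most $\eta$ in total variation. Thus the sorted pair of levels $z+i_a,\ z+i_b$ is within distance $2\eta$ of $(h,h+d)$. Both the maximum and the distribution of $(a,b)$ are symmetric, so

$$\mathbb E\max\{f(\nu),f(\nu')\}\le\mathbb E\max\{g(a),g(b)\}+2\eta .$$

Similarly, $\mathbb E_\mu[f^2]\ge\mathbb E[g(a)^2]-\eta$. Substitute these bounds into (3) and (4), and apply (1) to each outcome of $g$. The result is $c^G\cdot v\le\Phi(G)+5\eta$. □

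**Lemma 2.** *If no cut of $G$ contains more than $(\frac12+\eta)|E|$ edges, then $\Phi(G)\le\frac13+2\eta$.*

*Proof.* Let $S\subseteq V$ and $\psi=\mathbf 1_S-\Pr[a\in S]$. Give the vertices independent random signs with means $\psi$. The expected fraction of edges cut is $(1-\mathbb E[\psi(a)\psi(b)])/2$. Hence $\mathbb E[\psi(a)\psi(b)]\ge-2\eta$, that is,

$$\Pr[a,b\in S]\ge\Pr[a\in S]^2-2\eta .$$

For $g:V\to[0,1]$, let $F(t)=\Pr[g(a)\le t]$. Then

$$\mathbb E\max\{g(a),g(b)\}\le1-\int_0^1F(t)^2dt+2\eta,\qquad \mathbb E[g(a)^2]=1-\int_0^12tF(t)\,dt .$$

Since $2tF-F^2\le t^2$, the difference is at most $\frac13+2\eta$. □

### 4.3 The Size of a Relaxation

We need the following known result, stated here for extended formulations.

**Lemma 3** ([11, Corollary 1.3]). *For every $\eta\in(0,1)$ there is $\delta'>0$ such that the following holds for all large $N$. Let $P\subseteq[0,1]^{\binom V2}$ contain the incidence vectors of all cuts of the complete graph on $V$, and be the projection of a polyhedron with fewer than $2^{N^{\delta'}}$ inequalities. Then there are a graph $G=(V,E)$ with $E\neq\emptyset$ and a point $y\in P$ such that $\sum_{ab\in E}y_{ab}\ge(2-\eta)\,\mathrm{maxcut}(G)$.*

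Since $\mathrm{maxcut}(G)\ge|E|/2$ and $y\le1$, this graph and point satisfy

$$\mathbb E[y_{ab}]\ge1-\eta,\qquad \mathrm{maxcut}(G)\le(\tfrac12+\eta)|E| . \tag{5}$$

**Theorem 1.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$, some staged instance with $n$ tasks has no relaxation of size at most $2^{n^\delta}$ and gap less than $3/2-\varepsilon$.*

*Proof.* Choose $R$ so that $3(1-\eta)^2/(2+42\eta)\ge3/2-\varepsilon$. Take the instance of Sect. 4.1 with $N=\lfloor n^{1/C}\rfloor$, extended to $n$ tasks. Let $\delta=\delta'/(2C)$, and let $Q$ be a relaxation of size at most $2^{n^\delta}$.

Let $P$ be the set of $y\in[0,1]^{\binom V2}$ for which there are $x\in\mathbb R^V$ and $v\in Q$ with $v\ge0$ and

$$v_e\ge M^{u_e}\,\frac{y_{ab}+x_b-x_a}{2}. \tag{6}$$

Inequality (6) is imposed for every task $e$ whose head is not a leaf, whose tail has label $a$, and whose head has label $b\ne a$. This description has at most $2^{n^\delta}+2n+N^2$ inequalities, which is less than $2^{N^{\delta'}}$ for large $n$.

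We check that $P$ contains every cut vector. Let $x\in\{0,1\}^V$ and $y_{ab}=|x_a-x_b|$. Make a task early if the label $a$ of its tail has $x_a=1$, and late otherwise. Put early tasks first within each stage. The right side of (6) vanishes unless $x_a=0$ and $x_b=1$. In that case it equals $M^{u_e}$, and $e$ follows all $D$ tasks with tail $u_e$, whose total value is $M^{u_e}$. So this schedule satisfies (6).

Lemma 3 now supplies $G$ and $y\in P$ satisfying (5). Let $x$ and $v$ certify that $y\in P$. By (6), (F1), (F2) and the equality $\mathbb E[x_a]=\mathbb E[x_b]$,

$$c^G\cdot v\ \ge\ \Pr[\text{the head is not a leaf}]\cdot\tfrac12\,\mathbb E[y_{ab}]\ \ge\ \tfrac12(1-\eta)^2 .$$

By Lemmas 1 and 2, $\mathrm{OPT}(c^G)\le\frac13+7\eta$. The ratio of these two bounds is at least $3/2-\varepsilon$. □

Lemma 1 also has an algorithmic by-product, close in spirit to the reduction from bounded-degree vertex cover in [3].

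**Corollary 1.** *With rational values and costs written in binary, the SDCCP has no PTAS unless $\mathrm P=\mathrm{NP}$, even on staged instances.*

*Proof.* Let $G$ be cubic and $k=|E|-\mathrm{maxcut}(G)$. If an orientation has $s$ sources and sinks in total, then $\mathbb E[\rho(a)^2]=\frac5{18}+\frac{2s}{9N}$. The largest possible $s$ is the largest order of an induced bipartite subgraph.

This order is $N-k$. Indeed, deleting one end of each uncut edge leaves a bipartite graph. Conversely, each vertex outside an induced bipartite subgraph can be added at the price of at most one uncut edge. Hence $\Phi(G)=\frac12-\frac{2k}{9N}$.

For fixed $R$, the instance and $c^G$ are computable in polynomial time. By Lemma 1, a PTAS would estimate the maximum cut of a cubic graph within any fixed relative error. For a small enough error this is NP-hard [1]. □

## 5 A Matching Relaxation for Staged Instances

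**Theorem 2.** *For every $\varepsilon\in(0,1]$, every staged instance with $n\ge2$ tasks has a relaxation of size $n^{O(1/\varepsilon^2)}$ and gap at most $3/2+\varepsilon$.*

We will divide the stages into blocks, describe each block almost exactly, and then settle the conflicts over tasks that two blocks share. Fix a positive integer $K$. An upper bound on $v_i(q)$ is

$$\bar v_i=\sum\{w_j: j\ne i,\ \ell_j\le u_i\}.$$

**Lemma 4.** *For all $c\ge0$, we have $c\cdot\bar v\le4\,\mathrm{OPT}(c)$.*

*Proof.* Send each task $i$, independently and with equal probabilities, to the front of stage $\ell_i$ or to the back of stage $u_i$. If $j\ne i$ and $\ell_j\le u_i$, then $j\prec i$ with probability at least $1/4$. □

### 5.1 A Single Block

A *block* $B$ is an interval of stages. Put

$$J_B=\{j:\ell_j\in B\},\qquad I_B=\{i:u_i\in B,\ \bar v_i>0\},\qquad v_i^B(q)=\sum_{j\in J_B,\ j\prec i}w_j .$$

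Let $\Lambda(B)$ be the number of distinct values of $\lfloor\log_2\bar v_i\rfloor$ over $i\in I_B$.

**Lemma 5.** *There is a polytope $P_B$ in variables $(z_i)_{i\in I_B}$ and $(x_j)_{j\in T}$, with an extended formulation of size $n^{O(K\Lambda(B)+1)}$, such that:*

(a) *For every schedule $q$, some point of $P_B$ has $x_j=\mathbf 1(s_j\in B)$ and $z_i\ge v_i^B(q)-\bar v_i/K$ for all $j\in T$ and $i\in I_B$.*

(b) *For every point of $P_B$, some random schedule has $\Pr[s_j\in B]=x_j$ and $\mathbb E[v_i^B]\ge z_i-\bar v_i/K$ for all $j\in T$ and $i\in I_B$.*

*Proof.* Let $a_j=w_j$ for $j\in J_B$, and $a_j=0$ otherwise. Let $\Theta$ consist of 0 and the numbers $k2^\lambda/K$, where $1\le k\le2K$ and $\lambda$ is one of the $\Lambda(B)$ values above. For $i\in I_B$ and $0\le s\le\bar v_i$,

$$\Theta\text{ meets both }(s-\bar v_i/K,\ s]\ \text{ and }\ (s,\ s+\bar v_i/K]. \tag{7}$$

A *guess* consists of distinct tasks $j_1,\dots,j_k$, called *markers*, stages $t_1\le\dots\le t_k$ in their respective windows, and elements $0<\tau_1<\dots<\tau_k$ of $\Theta$. We require every $i\in I_B$ with $a_i>\bar v_i/K$ to be a marker. Put $\tau_0=0$, $t_0=1$ and $t_{k+1}=m$. A *cell* is a pair $(g,t)$ with $0\le g\le k$ and $t_g\le t\le t_{g+1}$.

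For a given guess, introduce a variable $y_{jgt}\ge0$ for each task $j$ and each cell with $t\in[\ell_j,u_j]$. Require $\sum_{g,t}y_{jgt}=1$ for every $j$, and fix marker $j_g$ to the cell $(g-1,t_g)$. Write $y_{jg}=\sum_ty_{jgt}$ and $Y_{jg}=\sum_{g'<g}y_{jg'}$, and impose

$$\sum_ja_jY_{jg}\ge\tau_g\quad(1\le g\le k),\qquad z_i=\sum_g\tau_gy_{ig},\qquad x_j=\sum_g\sum_{t\in B}y_{jgt}. \tag{8}$$

Let $P_B$ be the convex hull of the $(z,x)$-projections of these polytopes over all guesses. There are $n^{O(|\Theta|)}$ guesses, and $|\Theta|\le2K\Lambda(B)+1$. Balas's formulation of a union of polytopes [4] gives the size bound.

(a) Given $q$, take as markers, in order, the tasks $j$ for which $(v_j^B,v_j^B+a_j]$ meets $\Theta$. Record the stage of each marker and the largest element of $\Theta$ in its interval. By (7), this is a guess. Assign each task $j$ to the cell $(g,s_j)$, where $g$ is the number of markers strictly before it.

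The tasks with first coordinate less than $g$ are those up to and including $j_g$, so the inequalities in (8) hold. Furthermore, $z_i$ is the largest element of $\Theta$ not exceeding $v_i^B$. The bound on $z_i$ follows from (7).

(b) By convexity, it suffices to treat one guess. Let each task choose a cell independently according to $y$, and list the tasks in lexicographic order of their cells. The stages do not decrease along the list, so this is a schedule, and $\Pr[s_j\in B]=x_j$. By independence and (8),

$$\mathbb E[v_i^B]\ \ge\ \sum_gy_{ig}\sum_{j\ne i}a_jY_{jg}\ \ge\ z_i-a_i\sum_gy_{ig}Y_{ig}.$$

If $i$ is a marker, the last sum is zero. Otherwise it is at most 1, and $a_i\le\bar v_i/K$. □

Using just one block already shows that the wide range of values in Sect. 4.1 is needed.

**Proposition 1.** *Let $\varepsilon\in(0,1]$. If all positive values of a staged instance with $n\ge2$ tasks lie within a factor $\Gamma$ of each other, it has a relaxation of size $n^{O(\log(n\Gamma)/\varepsilon)}$ and gap at most $1+\varepsilon$.*

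*Proof.* Let $B$ contain all stages, so that $v^B=v$ and $\Lambda(B)=O(\log(n\Gamma))$. Impose $(z,x)\in P_B$, with $v_i\le z_i+\bar v_i/K$ for $i\in I_B$ and $v_i\le0$ for the other tasks. By Lemmas 4 and 5, this is a relaxation with gap at most $1+8/K$. Take $K=\lceil8/\varepsilon\rceil$. □

### 5.2 Choosing the Blocks

Let $A(t)=\sum_{\ell_j\le t}w_j$. Divide the stages greedily into *segments*. Segment $r$ starts at the first unused stage $t$, has $\omega_r=A(t)$, and continues as long as $A\le2\omega_r$. Thus $\omega_{r+1}>2\omega_r$.

For each *shift* $h\in\{0,\dots,K-1\}$, partition the stages into blocks by starting a block at the first segment and at every segment $r\equiv h\pmod K$. For $i\in I_B$, put

$$\Delta_i^B=\sum\{w_j:j\ne i,\ \ell_j<\min B\}.$$

Every schedule satisfies $v_i(q)\le v_i^B(q)+\Delta_i^B$.

**Lemma 6.** *Each of these blocks has $\Lambda(B)\le6K$. If $\bar v_i>0$ and $B$ is the block containing $u_i$, the average of $\Delta_i^B$ over the shifts is at most $4\bar v_i/K$.*

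*Proof.* Consider the tasks $i$ with $u_i$ in segment $r$, and note that $\bar v_i=A(u_i)-w_i$. Their total value is at most $2\omega_r$, so at most three have $w_i>\omega_r/2$. The others have $\omega_r/2\le\bar v_i\le2\omega_r$. Each segment therefore contributes at most six to $\Lambda(B)$.

For the second claim we may assume $r\ge2$. Then $\bar v_i\ge\omega_{r-1}$. This is immediate if $\ell_i$ comes after the first stage of segment $r-1$. Otherwise $w_i\le\omega_{r-1}$, and $\bar v_i\ge\omega_r-\omega_{r-1}\ge\omega_{r-1}$.

As the shift varies, $B$ starts at segment $\max\{1,r-d\}$ for $d=0,\dots,K-1$ in turn. If it starts at segment 1, then $\Delta_i^B=0$. Otherwise

$$\Delta_i^B\le2\omega_{r-d-1}\le2^{1-d}\omega_{r-1}\le2^{1-d}\bar v_i .$$

These bounds sum to at most $4\bar v_i$. □

### 5.3 Tasks Shared by Two Blocks

The factor $3/2$ comes from the next lemma.

**Lemma 7.** *Suppose finitely many players have independent random states, and each of finitely many items is shared by two players. A player's state determines which of its items it claims. Assume that the two claim probabilities of each item sum to at most 1. Then each item can be randomly awarded to one of its two players so that, for every player $B$:*

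(a) *Given its state, $B$ receives any item that it claims with probability at least $3/4$.*

(b) *If two items of $B$ are shared with different players, then*

$$\Pr[B\text{ receives both}]\ge\tfrac23\Pr[B\text{ claims both}].$$

*Proof.* Add claims, using independent coins included in the states, until the two probabilities of each item sum to exactly 1. This only strengthens the conclusions.

Draw one threshold $\zeta$ uniformly from $[0,\frac12]$. For each player $B$, draw an independent rank $\theta_B$ uniformly from $[0,1]$. Award each item as follows.

- If one of its players has claim probability below $\zeta$, that player receives the item exactly when it claims it.
- Otherwise, a sole claimant receives the item. If both players claim it, the larger rank wins. If neither claims it, the smaller rank wins.

Fix an item of $B$, with claim indicator $\xi$ and claim probability $x$. The other player fails to claim it with probability $x$. Given $\zeta$, $\theta_B$ and the state of $B$, the probability that $B$ receives the item is therefore

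$$x+\lambda(\xi-x),\qquad\text{where}\quad\lambda=\begin{cases}1&\text{if }x<\zeta,\\ \theta_B&\text{if }\zeta\le x\le1-\zeta,\\0&\text{if }x>1-\zeta.\end{cases} \tag{9}$$

In the middle case, for instance, it is $x+(1-x)\theta_B$ when $\xi=1$ and $x(1-\theta_B)$ when $\xi=0$. The variable $\lambda$ is independent of the state and is nonincreasing in $x$. Direct integration gives

$$\mathbb E[\lambda]=1-x,\qquad \mathbb E[\lambda^2]=\begin{cases}1-\frac43x&\text{if }x\le\frac12,\\ \frac23(1-x)&\text{if }x\ge\frac12.\end{cases}$$

Part (a) follows from $x+(1-x)^2\ge3/4$.

For (b), let the second item have corresponding quantities $\xi',x',\lambda'$, where without loss of generality $x'\le x$. Put $\beta=\mathbb E[\xi\xi']$ and $\kappa=\mathbb E[\lambda\lambda']$. Then $\beta\le x'$ and $\mathbb E[\lambda^2]\le\kappa\le1$.

The two opponents are different, so the two awards are independent under the conditioning in (9). Since $\xi-x$ and $\xi'-x'$ have mean zero, $B$ receives both items with probability

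$$xx'+\kappa(\beta-xx')\ \ge\ \beta\big(\kappa+(1-\kappa)x\big)\ \ge\ \beta\big(x+(1-x)\mathbb E[\lambda^2]\big).$$

The last factor is $1-\frac43x(1-x)$ for $x\le\frac12$, and $\frac23+\frac13x(2x-1)$ for $x\ge\frac12$. In both cases it is at least $2/3$. □

### 5.4 The Complete Relaxation

*Proof of Theorem 2.* Let $K=\lceil24/\varepsilon\rceil$. For a given shift, call a task *local* if its window lies in one block. Otherwise, say that it is *shared* by the two blocks containing $\ell_j$ and $u_j$.

For every shift and each of its blocks, introduce separate variables $(z^B,x^B)\in P_B$. Define $Q$ by the following constraints, imposed for all shifts:

$$\begin{aligned}x_j^B+x_j^{B'}&\le1&&\text{if $j$ is shared by $B$ and $B'$},\\ v_i&\le z_i^B+\Delta_i^B+\bar v_i/K&&\text{if }i\in I_B,\\ v_i&\le0&&\text{if }\bar v_i=0.\end{aligned} \tag{10}$$

By Lemma 5(a), $Q$ is a relaxation. By Lemmas 5 and 6, its size is $n^{O(K^2)}$.

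Take a feasible point and fix a shift. Independently for each block $B$, draw a schedule $q^B$ by Lemma 5(b). Let $B$ claim those of its shared tasks that $q^B$ places in $B$. By (10), Lemma 7 applies, and we use it to award the shared tasks. Build a schedule $q$ as follows.

- The local tasks of $B$ keep the stages and relative order that they have in $q^B$.
- A shared task $j$ goes to the front of stage $\ell_j$ if the earlier block receives it, and to the back of stage $u_j$ otherwise.

We claim that, for $i\in I_B$ and $j\in J_B\setminus\{i\}$,

$$\Pr[j\prec i\text{ in }q]\ge\tfrac23\Pr[j\prec i\text{ in }q^B]. \tag{11}$$

If $j\prec i$ in $q^B$, their stages there satisfy $\ell_j\le s_j\le s_i\le u_i$. Both stages then lie in $B$, so $B$ claims whichever of the two tasks are shared. There are three cases.

*Both tasks are local.* Their order is preserved.

*Exactly one is shared.* Given $q^B$ with $j\prec i$, block $B$ receives that task with probability at least $3/4$. When it does, $j\prec i$ in $q$.

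*Both are shared.* If $\ell_j>u_i$, the right side of (11) is zero. Otherwise $j\prec i$ in $q$ whenever $B$ receives both tasks. Task $j$ is shared with a later block and task $i$ with an earlier one, so Lemma 7(b) applies.

This proves (11). Multiplying by $w_j$, summing over $j$, and using Lemma 5(b) and (10), we obtain

$$\mathbb E[v_i(q)]\ \ge\ \tfrac23\big(z_i^B-\bar v_i/K\big)\ \ge\ \tfrac23\big(v_i-\Delta_i^B-2\bar v_i/K\big).$$

Now choose the shift uniformly at random. By Lemma 6,

$$\mathbb E[v_i(q)]\ge\tfrac23\,(v_i-6\bar v_i/K).$$

This also holds when $\bar v_i=0$, by the last line of (10). For every $c\ge0$, Lemma 4 then gives

$$c\cdot v\ \le\ \tfrac32\,\mathrm{OPT}(c)+\tfrac6K\,c\cdot\bar v\ \le\ \Big(\tfrac32+\tfrac{24}K\Big)\mathrm{OPT}(c)\ \le\ \big(\tfrac32+\varepsilon\big)\mathrm{OPT}(c).\qquad\square$$

## 6 Conclusions

The convex hull of one sum constraint has a very short description [14], but this economy does not extend to the SDCCP as a whole. In the worst case, a relaxation whose constraints do not depend on the costs needs more than $2^{n^{\delta}}$ inequalities to reach a gap below $3/2-\varepsilon$. On staged instances, polynomially many inequalities suffice for $3/2+\varepsilon$. Proposition 1 shows that the obstruction on these instances comes from widely spread values, since a polynomially bounded spread allows gap $1+\varepsilon$ at quasi-polynomial size.

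Two questions remain. When tasks also compete for positions, the rounding of Sect. 5.4 may overfill a block, and we do not know whether the threshold then exceeds $3/2$. Also, Theorem 1 does not cover semidefinite relaxations or cuts selected from exponentially large families after the costs are known. It would be of interest to determine how far below $3/2$ such methods can go.
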